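# A FIRST-MOMENT PROOF OF LOGARITHMIC REGRET FOR SAMWMIX

Claude

*Autonomous unpublished manuscript*

Abdulla and Bhatnagar showed that their stochastic multi-armed bandit algorithm SAMWMIX pulls a given sub-optimal arm at step $k$ with probability $O(1/k)$, and hence has logarithmic regret. Their proof passes through a conditional variance bound and a Bennett-type inequality. We prove the same theorem, with the same stepsizes, from the unbiasedness of the reward estimates and the convexity inequality $\beta^y\le 1+(\beta-1)y$. A few more lines give explicit constants at every step and the exact leading term of the regret. Short proofs are also given for the convergence of SAMW and for the regret of blind-SAMWMIX.

**Key words** : Multi-armed bandits; multiplicative weights; Boltzmann exploration; logarithmic regret.

## 1. INTRODUCTION

Simulated Annealing with Multiplicative Weights (SAMW) [6] searches for the best member of a finite set $A$ of actions. At every step it samples all the actions and multiplies the weight of each by $\beta^y$, where $y\in[0,1]$ measures the reward of that action. The usual tool for such updates is

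$$\beta^{y}\le 1+(\beta-1)y\qquad(\beta>0,\ 0\le y\le 1), \tag{1}$$

which says that the convex function $y\mapsto\beta^y$ lies below its chord. Abdulla and Bhatnagar [1] combined SAMW with the SOFTMIX algorithm of [4] to obtain SAMWMIX, which samples only one action per step. We show that (1) also suffices for the analysis of SAMWMIX.

### 1.1 *The Bandit Problem*

Let $2\le |A|<\infty$. Each arm $a^j\in A$ yields independent rewards from a fixed distribution on $[0,1]$ with mean $\mu^j$. There is a unique best arm $a^*$, with mean $\mu^*$, and we put $\Delta^j=\mu^*-\mu^j$. Throughout, $a^i$ denotes a sub-optimal arm and $d$ is a number with

$$0<d\le\min_{a^j\ne a^*}\Delta^j .$$

Let $\mathcal F_k$ be the $\sigma$-algebra generated by the first $k$ pulls and their rewards. At step $k$ the player draws an arm $\hat a_k$ from an $\mathcal F_{k-1}$-measurable probability vector $\phi_k$ and receives the reward $\hat X_k$. The expected regret after $T$ steps is $\sum_j\Delta^j\sum_{k=1}^T E(\phi_k^j)$. The main theorem of [1], Theorem 2 there, states that SAMWMIX has $E(\phi_k^i)=O(1/k)$, so that its regret is $O(\log T)$.

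### 1.2 *Survey of Earlier Work*

The only earlier proof of this theorem known to us is the one in [1], which adapts the analysis of SOFTMIX by Cesa-Bianchi and Fischer [4]. It first bounds $\phi_k^i$ in terms of the ratio of the weights of $a^i$ and $a^*$. It then centres the difference of the two reward estimates, bounds its range and its conditional variance, and applies the inequality

$$e^{\eta z}\le 1+\eta z+z^2\,\frac{e^{c\eta}-1-c\eta}{c^2}\qquad(z\le c).$$

The resulting exponent is brought to Bernstein form by means of $\log(1+x)\ge 2x/(2+x)$, estimated once more, and summed over time.

We keep the reduction to a ratio of weights, which is due to [4] and [1], and replace the rest by (1). That inequality is classical. Hoeffding [9] uses it to bound an exponential moment in terms of a mean. It is standard for multiplicative weights with full information [7], and it appears in that role in [1, Theorem 1]. Arora, Hazan and Kale [2] apply it separately to payoffs of either sign. The observation added here is that SAMWMIX becomes an update of this kind once its estimates are multiplied by the exploration probability, and that the base of this update tends to the constant $1+d/2$.

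An exploration rate of order $|A|/(d^2k)$ is also used by the $\epsilon_n$-greedy algorithm of [3], whose bound likewise consists of the exploration probability and a smaller remainder. Other forms of Boltzmann exploration are studied in [5] and [8]. Softmax policy gradient has recently been analysed by Lyapunov arguments in [11] and [10], the latter using products of the same weight ratios. These works concern different algorithms, and we use none of their results.

1.2.1 *Contributions and Outline* : The paper contains the following.

1. The convergence of SAMW [1, Theorem 1], read off from the ratio of weights (§2). The later sections do not depend on it.
2. The new proof of the main theorem [1, Theorem 2] (§3), followed by a sharper version with explicit constants (§3.1).
3. The bound for blind-SAMWMIX [1, Theorem 4], from the same recursion (§4).

## 2. CONVERGENCE OF SAMW

In this section every arm is sampled at every step, and $\mu_k^j$ is the average of the first $k$ rewards of $a^j$. Starting from a probability vector $\phi_2$ with positive entries, SAMW sets

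$$\phi_{k+1}^j=\frac{\phi_k^j\,\beta_k^{\mu_k^j}}{\sum_l\phi_k^l\,\beta_k^{\mu_k^l}},\qquad \beta_k=1+\frac1{\log k},\qquad k\ge2. \tag{2}$$

***Theorem* 1** — *Under (2), almost surely $\phi_k^*\to1$ and $\sum_j\phi_k^j\mu_k^j\to\mu^*$.*

PROOF : The denominators in (2) cancel in a ratio, so

$$\log\frac{\phi_{k+1}^i}{\phi_{k+1}^*}=\log\frac{\phi_2^i}{\phi_2^*}+\sum_{s=2}^k(\mu_s^i-\mu_s^*)\log\beta_s .$$

By the strong law of large numbers, $\mu_s^j\to\mu^j$ almost surely for every $j$. Since $\mu^i<\mu^*$ and $\sum_s\log\beta_s=\infty$, the right side tends to $-\infty$. Thus $\phi_k^i\to0$ for each sub-optimal arm, and both claims follow. □

## 3. LOG-REGRET OF SAMWMIX

SAMWMIX starts from the uniform vector $\phi_1$ and the weights $w_0^j=1$. After drawing $\hat a_k$ from $\phi_k$, it computes for every arm

$$\hat X_k^j=\frac{\hat X_k}{\phi_k^j}\,\mathbf 1\{\hat a_k=a^j\},\qquad w_k^j=w_{k-1}^j\,e^{\eta_k\hat X_k^j},\qquad \phi_{k+1}^j=(1-\gamma_k)\frac{w_k^j}{\sum_l w_k^l}+\frac{\gamma_k}{|A|}. \tag{3}$$

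Write $\epsilon_k=\gamma_k/|A|$ for the exploration probability of one arm. In this notation the stepsizes of [1] are

$$\epsilon_k=\min\Big(\frac1{|A|},\frac5{d^2k}\Big),\qquad \eta_k=\frac{\epsilon_k}{1+\epsilon_k}\log\Big(1+\frac{d(1+\epsilon_k)}{2-d^2\epsilon_k}\Big). \tag{4}$$

***Theorem* 2** — *Under (3) and (4), every sub-optimal arm $a^i$ satisfies $E(\phi_k^i)\le C/k$ for all $k\ge1$, where $C$ depends only on $d$ and $|A|$.*

PROOF : Put $R_k=w_k^i/w_k^*$. By (3),

$$\epsilon_k\le\phi_{k+1}^i\le\epsilon_k+R_k , \tag{5}$$

so it is enough to show that $kE(R_k)$ is bounded.

Let $b_k=e^{\eta_k/\epsilon_k}-1>0$ and $Y^j=\epsilon_k\hat X_k^j$. The sequence $\epsilon_k$ is non-increasing and $\phi_1$ is uniform, so $\phi_k^j\ge\epsilon_k$. Hence $Y^j\in[0,1]$, and (3) gives $E(Y^j\mid\mathcal F_{k-1})=\epsilon_k\mu^j$. Only one arm is pulled, so at most one of $Y^i$ and $Y^*$ is non-zero. Therefore (1), with base $1+b_k$ or its reciprocal, gives

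$$\frac{R_k}{R_{k-1}}=(1+b_k)^{Y^i-Y^*}\le 1+b_kY^i-\frac{b_k}{1+b_k}Y^* .$$

Multiply by $R_{k-1}$ and take expectations, conditioning first on $\mathcal F_{k-1}$. Since $\mu^*\le1$, we have $\mu^*/(1+b_k)\ge\mu^*-b_k\ge\mu^i+d-b_k$, and so

$$E(R_k)\le\big(1-\epsilon_k\,b_k(d-b_k)\big)\,E(R_{k-1}). \tag{6}$$

By (4), $k\epsilon_k\to5/d^2$ and $b_k\to d/2$. Thus $k\epsilon_kb_k(d-b_k)\to5/4$, and the factor in (6) is at most $1-1/k$ for all $k$ beyond some $k_0=k_0(d,|A|)$. That is,

$$kE(R_k)\le(k-1)E(R_{k-1})\qquad(k>k_0).$$

For $k\le k_0$ we have $kR_k\le k_0\prod_{s\le k_0}(1+b_s)$. This constant therefore bounds $kE(R_k)$ for every $k$. □

The recursion (6) also explains the stepsizes. The product $b(d-b)$ is largest at $b=d/2$, which is the limit that (4) produces. The same proof applies to the simpler choice $\eta_k=\epsilon_k\log(1+d/2)$, and with any constant greater than $4$ in place of $5$.

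### 3.1 *Explicit constants*

The bound in [1, (15)] contains an unspecified constant for the initial steps, as does Theorem 2. It can be removed by checking that $b_k$ lies in the middle third of $[0,d]$ from the first step on.

***Theorem* 3** — *Let $K=5|A|/d^2$ and $m_k=\max(k,K)$. Under (3) and (4), for every sub-optimal arm $a^i$ and every $k\ge1$,*

$$\frac{5}{d^2m_k}\ \le\ E(\phi_{k+1}^i)\ \le\ \frac{5}{d^2m_k}+\Big(\frac K{m_k}\Big)^{10/9}\ \le\ \frac{5(|A|+1)}{d^2k}. \tag{7}$$

*Consequently the expected regret after $T$ steps is $\frac5{d^2}\big(\sum_j\Delta^j\big)\log T+O(1)$.*

PROOF : Write $\epsilon=\epsilon_k$, and let $B$ be the argument of the logarithm in (4), so that $1+b_k=B^{1/(1+\epsilon)}$. Note that $\epsilon\le1/2$ and $d\le1$. By (1),

$$b_k\le\frac{B-1}{1+\epsilon}=\frac d{2-d^2\epsilon}\le\frac{2d}3 .$$

By $x-1\ge\log x\ge1-1/x$,

$$b_k\ge\frac{\log B}{1+\epsilon}\ge\frac{1-1/B}{1+\epsilon}=\frac d{2+d+\epsilon d(1-d)}\ge\frac d3 .$$

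Hence $b_k(d-b_k)\ge2d^2/9$. As $\epsilon_k=5/(d^2m_k)$, the factor in (6) is at most

$$1-\frac{10}{9m_k}\le\Big(1-\frac1{m_k}\Big)^{10/9}\le\Big(\frac{m_{k-1}}{m_k}\Big)^{10/9},$$

by Bernoulli's inequality and $m_{k-1}\ge m_k-1$. Since $R_0=1$ and $m_0=K$, the product telescopes to $E(R_k)\le(K/m_k)^{10/9}\le K/k$. Now (5) gives (7). The regret formula follows on summing over $k$, because $\sum_k(K/m_k)^{10/9}$ converges. □

In particular, the coefficient of $\log T$ is at most $5|A|/d^2$, which is the dependence on $|A|$ and $d$ stated in [1, §3].

## 4. REGRET OF BLIND-SAMWMIX

The blind algorithm of [1, §4] does not take $d$ as an input. It fixes $\alpha\in(0,1/2)$ and runs (3) with

$$\epsilon_k=\min\Big(\frac1{|A|},\frac{5\log^{2\alpha}k}{k}\Big),\qquad \eta_k=\frac{\epsilon_k}{1+\epsilon_k}\log\Big(1+\frac{1+\epsilon_k}{2\log^\alpha k}\Big),\qquad k\ge2. \tag{8}$$

These formulas degenerate at $k=1$, where we take $\epsilon_1=1/|A|$ and any fixed $\eta_1>0$.

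***Theorem* 4** — *Under (3) and (8), every sub-optimal arm $a^i$ satisfies $E(\phi_k^i)=O\big(\frac{\log^{2\alpha}k}{k}\big)$.*

PROOF : The derivation of (5) and (6) holds for any positive deterministic stepsizes with $\epsilon_k$ non-increasing and at most $1/|A|$. This is the case here, since $\epsilon_1=\epsilon_2=1/|A|$ and $(\log^{2\alpha}k)/k$ decreases for $k\ge3$. By (8), $b_k\sim1/(2\log^\alpha k)$, so

$$k\epsilon_kb_k(d-b_k)\sim\tfrac52\,d\log^\alpha k\to\infty .$$

As in Theorem 2, $kE(R_k)$ is eventually non-increasing. Hence (5) gives $E(\phi_{k+1}^i)=\epsilon_k+O(1/k)$. □

## 5. CONCLUSIONS AND FUTURE DIRECTIONS

The logarithmic regret of SAMWMIX follows from the recursion (6), which needs only convexity and the means of the reward estimates. The same recursion shows that forced exploration accounts for all but a bounded part of the regret, and it covers the blind algorithm. We have not considered the high-probability variant or the UCB1-like schemes of [1, Theorems 3, 5 and 6]. It would be of interest to determine the smallest exploration constant in (4) for which the regret remains logarithmic.
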